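# Tight Bounds for the Regularization Path of Unsupervised Least-Squares Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unsupervised regularized least-squares classification is the square-loss variant of maximum margin clustering. It splits $n$ unlabeled patterns, centered in feature space, into the two classes that kernel ridge regression fits best. Known exact algorithms treat the regularization parameter $\lambda$ as given. We ask how many partitions of one data set can become optimal as $\lambda$ varies, and show that almost all of them can. For both the linear and the RBF kernel, there are data sets on which all but an $\mathcal O(1/\sqrt n)$ fraction of the $2^{n-1}$ partitions are the unique optimum for some $\lambda$. This rate is sharp: for every non-zero centered kernel matrix, an $\Omega(1/\sqrt n)$ fraction is never optimal. Both results rest on a connection to random walks. For kernel matrices of fixed rank $r\ge2$, the largest number of uniquely optimal partitions is $\Theta(n^{r-1})$, and the entire path can be computed within this bound up to logarithmic factors.

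**Keywords:** Maximum Margin Clustering, Regularization Path, Combinatorial Optimization, Random Walks

## 1. Introduction

Maximum margin clustering (Xu et al., 2005) looks for the labeling of a data set on which a support vector machine attains its best objective value. Replacing the hinge loss by the square loss gives *unsupervised regularized least-squares classification* (Zhang et al., 2007; Bach and Harchaoui, 2007; Pahikkala et al., 2012). Gieseke et al. (2013) showed that this task can be solved exactly in polynomial time if the centered kernel matrix has fixed rank $r$. Following Allemand et al. (2001), they inspect the $\mathcal O(n^{r-1})$ vertices of a zonotope. Their analysis, like recent work on low-rank quadratic maximization (Soltanalian and Mousavi, 2026), concerns a single objective, and hence a single value of the regularization parameter $\lambda$.

Without labels there is no obvious way to select $\lambda$, so one would like to know how much the choice can matter. At first sight its influence looks limited. Changing $\lambda$ preserves the eigenvectors of the quadratic objective and the order of its eigenvalues, and it only stretches the zonotope along the coordinate axes.

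For convex learning problems, the dependence on $\lambda$ is well studied. The paths of support vector machines (Gärtner et al., 2012) and of the Lasso (Mairal and Yu, 2012) can have exponentially many pieces. For combinatorial problems, the answer depends on how the parameter enters. General parametric zero-one programs can have superpolynomially many breakpoints (Carstensen, 1983), whereas all values of the resolution parameter in the graph clustering problem of Gan et al. (2019) are served by at most as many clusterings as there are edges. Ogawa et al. (2013) trace paths of local optima for semi-supervised support vector machines. For the path of global optima of unsupervised least-squares classification, we know of no earlier lower bound, and of no upper bound beyond the number of zonotope vertices.

**Contribution:** We determine how many partitions such a path can contain.

1. We construct a centered kernel matrix for which at least $2^{n-1}-\binom{n}{\lfloor n/2\rfloor}$ of the $2^{n-1}$ partitions are uniquely optimal for some $\lambda$. Its path has $\Omega(\sqrt n\,2^n)$ pieces, which is more than there are partitions (Theorem 5).
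2. We prove that the path of every non-zero centered kernel matrix misses $\Omega(2^n/\sqrt n)$ partitions (Theorem 10). The largest fraction of partitions on a path is therefore $1-\Theta(1/\sqrt n)$.
3. For fixed rank $r\ge 2$, we show that $\Theta(n^{r-1})$ partitions can be uniquely optimal (Theorem 13). The whole path can be computed in $\mathcal O(n^{r-1}\log n\log^* n)$ time (Theorem 14).

## 2. Mathematical Background

We first define the regularization path and then collect the geometric and probabilistic results that we use.

### 2.1. Unsupervised Least-Squares Classification and its Path

Let $\mathbf K\in\mathbb R^{n\times n}$, $n\ge2$, be a positive semidefinite kernel matrix. Unless stated otherwise, it is *centered*, that is, $\mathbf K\mathbf 1=\mathbf 0$. As in Gieseke et al. (2013), centering takes the place of an explicit balancing constraint. For $\lambda>0$, the task is

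$$\underset{\mathbf y\in\{-1,+1\}^n,\ \mathbf c\in\mathbb R^n}{\text{minimize}}\ \ \|\mathbf y-\mathbf K\mathbf c\|^2+\lambda\,\mathbf c^{\mathrm T}\mathbf K\mathbf c. \tag{1}$$

For fixed $\mathbf y$, the minimum is attained at $\mathbf c=(\mathbf K+\lambda\mathbf I)^{-1}\mathbf y$ and equals (Pahikkala et al., 2012; Gieseke et al., 2013)

$$F_\lambda(\mathbf y)=\mathbf y^{\mathrm T}(\mathbf I+\mathbf K/\lambda)^{-1}\mathbf y=n-\mathbf y^{\mathrm T}\mathbf Q_\lambda\mathbf y,\qquad \mathbf Q_\lambda=\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}. \tag{2}$$

A *partition* is a pair $\pm\mathbf y$. It lies *on the path* if it minimizes $F_\lambda$ for some $\lambda>0$. It is *essential* if it is the only minimizing partition for some $\lambda$, and hence on an open interval. The *number of pieces* of the path is the least number of intervals covering $(0,\infty)$ such that each has a partition that is optimal throughout it.

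For a symmetric matrix $\mathbf A$, flipping $y_i$ decreases $\mathbf y^{\mathrm T}\mathbf A\mathbf y$ by $4m_i$, where

$$m_i=y_i(\mathbf A\mathbf y)_i-A_{ii}. \tag{3}$$

Thus $m_i\ge0$ at every maximizer, and $m_i>0$ if the maximizing partition is unique.

### 2.2. Zonotopes and Envelopes

Running times refer to the real random access model, with constant-time computation of the roots of polynomials of fixed degree.

**Theorem 1 (Cover (1965); Allemand et al. (2001))** *An $r$-dimensional subspace of $\mathbb R^n$ meets at most $2\sum_{i=0}^{r-1}\binom{n-1}{i}$ open orthants. For fixed $r$ and $\mathbf V\in\mathbb R^{n\times r}$ of rank $r$, the zonotope $\mathbf V^{\mathrm T}[-1,1]^n$ has $\mathcal O(n^{r-1})$ vertices. If $r\ge3$, they can be listed in $\mathcal O(n^{r-1})$ time.*

For $r=2$, sorting the rows of $\mathbf V$ by slope yields the vertices in $\mathcal O(n\log n)$ time.

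**Theorem 2 (see Sharir and Agarwal (1995))** *The upper envelope of $N$ univariate polynomials of fixed degree has $\mathcal O(N\log^*N)$ pieces and can be computed in $\mathcal O(N\log N\log^*N)$ time.*

### 2.3. Random Label Vectors

A uniformly random sign vector defines the simple random walk $W_k=y_1+\dots+y_k$. For integers $x\ge1$, the reflection principle and the ballot theorem (Feller, 1968, Chapter III) give

$$\Pr(W_j>-x\text{ for all }j\le k)=\Pr(-x<W_k\le x)\le \frac{x}{\sqrt{k+1}}, \tag{4}$$

$$\Pr(W_1,\dots,W_k>0,\ W_k=x)=\frac xk\Pr(W_k=x)\le \frac{x}{k^{3/2}}. \tag{5}$$

For $x=1$, the probability in (4) is $2^{-k}\binom{k}{\lfloor k/2\rfloor}=\Theta(1/\sqrt{k+1})$.

For a multilinear polynomial $f$, let $\|f\|$ be the Euclidean norm of its coefficient vector.

**Theorem 3 (Bonami's inequality; see O'Donnell (2014, Theorem 9.21))** *If $f$ has degree at most two and $q\ge2$, then $(\mathbb E|f(\mathbf y)|^q)^{1/q}\le(q-1)\|f\|$. Hence $\Pr(|f(\mathbf y)|>s\|f\|)\le((q-1)/s)^q$ for all $s>0$.*

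## 3. Paths of Arbitrary Rank via Random Walks

We exhibit a kernel matrix for which a partition is essential as soon as its walk changes sign. We then show that a restriction of this kind is present for every centered kernel matrix.

### 3.1. A Number Partitioning Objective

Let $\sigma_2,\dots,\sigma_n>0$, let $\mathbf w\in\mathbb R^n$ with $w_1=1$, and put

$$\mathbf K=\sum_{i=2}^n\sigma_i(\mathbf e_i-w_i\mathbf e_1)(\mathbf e_i-w_i\mathbf e_1)^{\mathrm T}. \tag{6}$$

For $\mathbf w=\mathbf 1$, this matrix is centered and has rank $n-1$. It is then the linear kernel matrix of orthogonal patterns $\mathbf x_2,\dots,\mathbf x_n$ with $\|\mathbf x_i\|^2=\sigma_i$, together with $\mathbf x_1=-\sum_{i\ge2}\mathbf x_i$.

**Lemma 4** *Let $q_1=1$ and $q_i=\sigma_i/(\sigma_i+\lambda)$ for $i\ge2$. For the matrix (6),*

$$F_\lambda(\mathbf y)=\sum_{i=1}^n(1-q_i)+\frac{\big(\sum_{i=1}^n q_iw_iy_i\big)^2}{\sum_{i=1}^n q_iw_i^2}.$$

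**Proof** By (2), $F_\lambda(\mathbf y)$ is the maximum over $\mathbf v\in\mathbb R^n$ of

$$2\mathbf y^{\mathrm T}\mathbf v-\|\mathbf v\|^2-\sum_{i\ge2}\frac{\sigma_i}{\lambda}(v_i-w_iv_1)^2.$$

For $i\ge2$, substitute $v_i=w_iv_1+\xi_i$. The terms with index $i$ become

$$2y_iw_iv_1-w_i^2v_1^2+2\xi_i(y_i-w_iv_1)-\frac{\xi_i^2}{1-q_i}.$$

Since $y_i^2=1$, their maximum over $\xi_i$ is $1-q_i+q_i(2y_iw_iv_1-w_i^2v_1^2)$. The term $2y_1v_1-v_1^2$ has the same form. Summing and maximizing over $v_1$ gives the claim. ■

Task (1) thus asks for the most even split of the numbers $q_iw_i$. These numbers move continuously with $\lambda$, so the intermediate value theorem produces perfect splits.

**Theorem 5** *For every $n\ge2$, there is a centered kernel matrix of rank $n-1$ with at least $2^{n-1}-\binom{n}{\lfloor n/2\rfloor}$ essential partitions. Its path has $\Omega(\sqrt n\,2^n)$ pieces.*

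**Proof** Take (6) with $\mathbf w=\mathbf 1$, represent each partition by its vector with $y_1=1$, and write $S_{\mathbf y}(\lambda)=\sum_iq_iy_i$. Start with $\sigma_i=9^{-i}$ and put $\lambda_m=9^{-m-1/2}$ for $1\le m\le n$. Using $1-q_i\le\lambda/\sigma_i$ for $2\le i\le m$ and $q_i\le\sigma_i/\lambda$ for $i>m$, we obtain

$$|S_{\mathbf y}(\lambda_m)-W_m|\le2\sum_{j\ge0}9^{-j-1/2}=\frac34 .$$

Hence $S_{\mathbf y}(\lambda_m)$ has the sign of $W_m$ whenever $W_m\ne0$. This remains true for all $\boldsymbol\sigma$ in a small neighborhood, in which the $\sigma_i$ also stay distinct.

We claim that, for almost every $\boldsymbol\sigma$ in this neighborhood, no two of the functions $S_{\mathbf y}$ have a common positive zero. Let $\mathbf y\neq\mathbf y'$ differ on the set $D$, so that $1\notin D$. At a common zero,

$$\sum_{i\in D}q_iy_i=0\qquad\text{and}\qquad\sum_{i\notin D}q_iy_i=0.$$

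Both sums are non-zero rational functions of $\lambda$: the first has a pole, and the second tends to $1$ as $\lambda\to\infty$. Each therefore has finitely many zeros. Multiplying all $\sigma_i$ with $i\in D$ by $t>0$ multiplies the zeros of the first sum by $t$ and leaves the second sum unchanged. Only finitely many $t$ produce a common positive zero, and the claim follows from Fubini's theorem. Fix such a $\boldsymbol\sigma$.

By Lemma 4, $\pm\mathbf y$ is now the unique optimal partition at every positive zero of $S_{\mathbf y}$. Since $W_1=1$, such a zero exists whenever $W_m<0$ for some $m$. By (4), exactly $\binom n{\lfloor n/2\rfloor}$ vectors fail this condition.

Finally, let $m$ be even with $2\le m<n$. There are $2^{n-2}\Pr(W_m=0)=\Omega(2^n/\sqrt m)$ partitions with $W_{m-1}W_{m+1}<0$, and each is uniquely optimal somewhere in $(\lambda_{m+1},\lambda_{m-1})$. These intervals are disjoint. Summing the numbers of changes within them gives $\Omega(\sqrt n\,2^n)$ pieces. ■

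For $n=100$, more than 84% of all partitions are essential. On this data set, tuning $\lambda$ against given class labels would reach zero clustering error for most labelings, even if the labels were drawn at random.

**Corollary 6** *Theorem 5 also holds for the centered RBF kernel matrix, of any prescribed width, of suitable patterns in $\mathbb R^{n-1}$.*

**Proof** By scaling, it suffices to treat $k(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2)$. For the matrix $\mathbf K$ of Theorem 5, the numbers $\Delta_{ij}=K_{ii}+K_{jj}-2K_{ij}$ are the squared edge lengths of a non-degenerate simplex. This is an open condition, so for small $\eta>0$ it also holds for the numbers $-(2/\eta)\ln(1-\eta\Delta_{ij}/2)$. Scale the latter simplex by $\sqrt\eta$. Its vertices have kernel values $1-\eta\Delta_{ij}/2$, and centering turns this matrix into $\eta\mathbf K$. The factor $\eta$ only rescales $\lambda$. ■

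Without centering, all non-trivial partitions can be essential. Take $w_i=3^{i-1}$, $\sigma_i$ close to $s^{-2i}$, and $\lambda_m=s^{-2m-1}$. For large $s$, the sum $\sum_iq_iw_iy_i$ has the sign of $y_m$ at $\lambda_m$, and the proof of Theorem 5 applies to every non-constant $\mathbf y$.

### 3.2. Partitions That Are Never Optimal

We now show that centering always excludes $\Omega(2^n/\sqrt n)$ partitions. The proof orders the patterns independently of $\lambda$ and considers label vectors whose walk in this order stays well above zero. Such a vector can only be optimal if a certain quadratic polynomial takes an unusually large value, and we show that this is unlikely simultaneously for all $\lambda$.

In this subsection, $c$ and $C$ denote positive absolute constants that may change from line to line.

The first lemma contains our only use of centering, apart from the observation that the trivial partition is never optimal. Its second part is the random hyperplane argument of Goemans and Williamson (1995) and Nesterov (1998).

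**Lemma 7** *Let $\mathbf A$ be positive semidefinite with $\mathbf A\mathbf 1=\mathbf 0$. Let $\mathbf y$ maximize $\mathbf y^{\mathrm T}\mathbf A\mathbf y$ over all sign vectors, and put $M=\mathbf y^{\mathrm T}\mathbf A\mathbf y-\operatorname{tr}\mathbf A$. Then*

$$\Big|\sum_iA_{ii}y_i\Big|\le M\qquad\text{and}\qquad\sum_{i\ne j}\frac{A_{ij}^2}{\sqrt{A_{ii}A_{jj}}}\le\frac\pi2M,$$

*where zero rows and columns are omitted from the second sum.*

**Proof** The numbers $m_i\ge0$ from (3) satisfy $\sum_im_i=M$ and $\sum_iy_im_i=\mathbf 1^{\mathrm T}\mathbf A\mathbf y-\sum_iA_{ii}y_i=-\sum_iA_{ii}y_i$. This gives the first inequality. For the second, let $\mathbf s$ be the sign vector of a centered Gaussian vector with covariance $\mathbf A$. Then

$$M\ge\mathbb E\sum_{i\ne j}A_{ij}s_is_j=\frac2\pi\sum_{i\ne j}A_{ij}\arcsin\frac{A_{ij}}{\sqrt{A_{ii}A_{jj}}},$$

and $x\arcsin x\ge x^2$ on $[-1,1]$. ■

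Next we describe the walks to be used. Estimates for walks above slowly growing boundaries are classical, and the version we need has a short proof.

**Lemma 8** *There is an absolute constant $\varepsilon>0$ such that, for all $N\ge1$, the event*

$$E=\{W_k\ge\varepsilon k^{1/8}\text{ for }1\le k\le N\}$$

*has probability at least $c/\sqrt N$. Moreover, $\Pr(B\mid E)\le Cm\Pr(B)$ for every event $B$ that depends on at most $m\ge1$ of the signs $y_1,\dots,y_N$.*

**Proof** By (4) with $x=1$, the walk is positive at all times $1,\dots,N$ with probability at least $c/\sqrt N$. By (4) and (5), the probability that it is positive throughout but violates $E$ is at most

$$\sum_{k=1}^N\ \sum_{1\le x<\varepsilon k^{1/8}}\frac{x}{k^{3/2}}\cdot\frac{x}{\sqrt{N-k+1}}\le\varepsilon^3\sum_{k=1}^N\frac{k^{-9/8}}{\sqrt{N-k+1}}\le\frac{C\varepsilon^3}{\sqrt N}.$$

A small $\varepsilon$ gives the first claim.

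If $m\ge N/2$, the second claim follows from the first. Otherwise, fix $m$ signs that determine $B$. On $E$, the walk formed by the other $N-m$ signs stays above $-m$. This event is independent of $B$ and has probability at most $m\sqrt{2/N}$ by (4). Dividing by $\Pr(E)$ completes the proof. ■

Now let $\mathbf K\ne\mathbf 0$ be centered. After rescaling $\lambda$, we may assume that its largest eigenvalue is $1$. We work with

$$\mathbf P=(1+\lambda)\mathbf Q_\lambda=\varphi_\lambda(\mathbf K),\qquad\varphi_\lambda(x)=\frac{(1+\lambda)x}{x+\lambda}.$$

For $x\in[0,1]$, the value $\varphi_\lambda(x)$ lies in $[0,1]$, increases with $x$, and does not increase with $\lambda$. Hence $\mathbf P$ is positive semidefinite with spectral norm $1$, we have $\mathbf P\mathbf 1=\mathbf 0$, and $\mathbf v^{\mathrm T}\mathbf P\mathbf v$ is non-increasing in $\lambda$ for every $\mathbf v$. Put

$$a_i=P_{ii}\in[0,1],\qquad\rho_i=\Big(\sum_{j\ne i}P_{ij}^2\Big)^{1/2}.$$

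Let $\mathbf K=\sum_{j=1}^nd_j\mathbf v_j\mathbf v_j^{\mathrm T}$ with orthonormal $\mathbf v_j$. Consider the probability distribution that puts mass $(\mathbf e_i^{\mathrm T}\mathbf v_j)^2$ on $d_j$, and let $\kappa_i$ be a median of it. Note that $\kappa_i$ does not depend on $\lambda$. Under this distribution, $\varphi_\lambda$ has mean $a_i$, variance $(\mathbf P^2)_{ii}-a_i^2=\rho_i^2$, and median $h_i=\varphi_\lambda(\kappa_i)$. A median differs from the mean by at most one standard deviation, so

$$|a_i-h_i|\le\rho_i. \tag{7}$$

We will fix the labels in a proper subset $J$ of the indices to $+1$. Renumber the remaining indices as $1,\dots,N$ such that $\kappa_1\ge\dots\ge\kappa_N$. Then $h_1\ge\dots\ge h_N\ge0$ for every $\lambda$. The event $E$ refers to this order. With $b_i=\sum_{j\in J}P_{ij}$, define the following polynomials in $y_1,\dots,y_N$:

$$R_\lambda=\sum_{\substack{i,j\le N\\ i\ne j}}P_{ij}y_iy_j+2\sum_{i\le N}b_iy_i,\qquad L_\lambda=\sum_{i\le N}(h_i-a_i)y_i,\qquad Z_\lambda=2R_\lambda+L_\lambda .$$

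The next lemma shows that the value of $Z_\lambda$ at an optimal vector in $E$ controls the coefficients of $Z_\lambda$. Its constants do not depend on $J$.

**Lemma 9** *Suppose that $\mathbf y$ equals $+1$ on $J$, satisfies $E$, and is optimal for $\lambda$. Then $\zeta=Z_\lambda(\mathbf y)$ has the following properties.*

*(a) We have $\zeta\ge c$ and $\|\mathbf a\|_{10}\le C\zeta$, where $\mathbf a=(a_1,\dots,a_n)$.*

*(b) Let $0<\delta\le1$, and let $f$ be a sum of distinct terms of $Z_\lambda$, each containing a variable $y_i$ with $a_i\le\delta$. Then $\|f\|\le C\delta^{1/4}\zeta^{3/4}$.*

**Proof** Write $R=R_\lambda(\mathbf y)$, $L=L_\lambda(\mathbf y)$, and

$$a_0=\sum_{i,j\in J}P_{ij}\ge0,\qquad\tau=\sum_{i\in J}a_i\ge0,\qquad H=\sum_{i\le N}h_iy_i.$$

Then $\sum_{i\le N}a_iy_i=H-L$, and $M=\mathbf y^{\mathrm T}\mathbf P\mathbf y-\operatorname{tr}\mathbf P$ equals $R+a_0-\tau$. With $h_{N+1}=0$, summation by parts and $E$ give

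$$H=\sum_{k\le N}(h_k-h_{k+1})W_k\ge\varepsilon i^{1/8}h_i\ge0\qquad\text{for every }i\le N. \tag{8}$$

Merge the indices in $J$ into one by forming $\mathbf P'=\mathbf U^{\mathrm T}\mathbf P\mathbf U$, where $\mathbf U$ has the columns $\sum_{j\in J}\mathbf e_j,\mathbf e_1,\dots,\mathbf e_N$. The matrix $\mathbf P'$ is positive semidefinite and centered, and its first row is $(a_0,b_1,\dots,b_N)$. Since $\mathbf U$ maps sign vectors to sign vectors, $(1,y_1,\dots,y_N)$ is a maximizer for $\mathbf P'$. Its value is $\operatorname{tr}\mathbf P'+R$.

The first part of Lemma 7, applied to $\mathbf P'$ and to $\mathbf P$, gives $R\ge0$ and

$$a_0+H-L\le R,\qquad\tau+H-L\le R+a_0-\tau .$$

The first inequality says $a_0+H\le R+L$, and the average of the two says $\tau+H\le R+L$. Since $\zeta=R+(R+L)$ and $M\le R+a_0$, we conclude that

$$0\le R,\ M,\ a_0,\ \tau,\ H\le\zeta. \tag{9}$$

The second part of Lemma 7, again applied to both matrices, now gives

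$$\sum_{i\le n:\ a_i\le\delta}\rho_i^2\le\frac\pi2\sqrt\delta\,\zeta,\qquad\sum_{i\le N:\ a_i\le\delta}b_i^2\le\frac\pi2\sqrt{\delta a_0}\,R\le\frac\pi2\sqrt\delta\,\zeta^{3/2}. \tag{10}$$

In particular, $\|\boldsymbol\rho\|_2\le C\sqrt\zeta$. By (8) and (9), we have $h_i\le\zeta i^{-1/8}/\varepsilon$ for $i\le N$. Since $\sum_ii^{-10/8}$ converges, (7) yields

$$\|\mathbf a\|_{10}\le\tau+\Big(\sum_{i\le N}h_i^{10}\Big)^{1/10}+\|\boldsymbol\rho\|_2\le C(\zeta+\sqrt\zeta).$$

The off-diagonal part of $\mathbf P$ has Frobenius norm $\|\boldsymbol\rho\|_2$, and $\mathbf P$ has spectral norm $1$. Hence $1\le\max_ia_i+\|\boldsymbol\rho\|_2\le C(\zeta+\sqrt\zeta)$. This shows $\zeta\ge c$, and (a) follows.

In $Z_\lambda$, the coefficient of $y_iy_j$ is $4P_{ij}$, and that of $y_i$ is $4b_i+h_i-a_i$. By (7), (10), and $\zeta\ge c$,

$$\|f\|^2\le\sum_{i\le N:\ a_i\le\delta}(18\rho_i^2+32b_i^2)\le C\sqrt\delta\,\zeta^{3/2},$$

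which proves (b). ■

**Theorem 10** *There is an absolute constant $c_0>0$ such that, for every non-zero centered kernel matrix, at least $c_02^n/\sqrt n$ partitions are not optimal for any $\lambda>0$.*

**Proof** Let $T$ be a large power of two. The constants $c$ and $C$ will not depend on $T$, which lets us fix $T$ as an absolute constant at the end. The letters $t$ and $u$ range over $T,2T,4T,\dots$

*Step 1: Choosing $J$.* Define the increasing sequence of sets

$$I_u=\{i:\ a_i(\lambda)>1/u\ \text{ for some }\lambda\text{ with }\|\mathbf a(\lambda)\|_{10}\le u\}.$$

Choose a witness $\lambda$ for each $i\in I_u$. Since all $a_i$ are non-increasing in $\lambda$, the smallest witness works for every $i\in I_u$. Thus $|I_u|u^{-10}\le u^{10}$, that is, $|I_u|\le u^{20}$.

Put $J=I_T$. The trivial partition is never optimal, because $\mathbf 1^{\mathrm T}\mathbf P\mathbf 1=0$ while the average of $\mathbf y^{\mathrm T}\mathbf P\mathbf y$ is $\operatorname{tr}\mathbf P>0$. This settles the case $n\le T^{20}$ for small $c_0$. From now on, $N=n-|J|\ge1$. Set the labels in $J$ to $+1$ and draw the others uniformly at random.

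*Step 2: Concentration for all $\lambda$.* Let $Z^u_\lambda$ consist of those terms of $Z_\lambda$ whose variables all have their indices in $I_u$. Then $Z^T_\lambda=0$. A variable with $a_i(\lambda)=0$ belongs to a zero row of $\mathbf P$, so by (7) it does not occur in $Z_\lambda$. Hence $Z^u_\lambda=Z_\lambda$ for each fixed $\lambda$ and all large $u$.

We claim that, with probability at least $1/2$ conditionally on $E$,

$$|f(\mathbf y)|\le u^{1/8}\|f\|+\frac2u\qquad\text{for all }u,\text{ all }\lambda,\text{ and }f\in\{Z^u_\lambda,\ Z^{2u}_\lambda-Z^u_\lambda\}. \tag{11}$$

Fix $u$ and put $m=(2u)^{20}$. All polynomials in (11) for this $u$ depend on the same set of at most $m$ variables and have at most $m^2$ coefficients. The functions $(\mathbf e_i\pm\mathbf e_j)^{\mathrm T}\mathbf P(\mathbf e_i\pm\mathbf e_j)$, $i\ne j$, are monotone in $\lambda$ with values in $[0,2]$. So $P_{ij}$ has total variation at most $1$, as do $a_i$ and $h_i$. Each coefficient therefore has total variation at most $6m$.

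As $\lambda$ varies, each of the two coefficient vectors traces a curve of $\ell_1$-length at most $6m^3$. We can thus select $Cu^{62}$ polynomials on these curves such that every polynomial on them is within $\ell_1$-distance $u^{-2}$ of a selected one.

Let $B_u$ be the event that some selected polynomial $g$ satisfies $|g(\mathbf y)|>u^{1/8}\|g\|$. Theorem 3 with $q=800$ gives $\Pr(B_u)\le Cu^{62-100}$. By Lemma 8, $\Pr(B_u\mid E)\le Cu^{-18}$. For large $T$, these bounds sum to at most $1/2$. The $\ell_1$-distance between coefficient vectors bounds the difference of both the values and the norms. Outside $B_u$, we therefore have $|f(\mathbf y)|\le u^{1/8}(\|f\|+u^{-2})+u^{-2}$, which proves the claim.

*Step 3: Excluding optimality.* Suppose that $\mathbf y$ satisfies $E$ and (11) and is optimal for some $\lambda$. Let $\zeta=Z_\lambda(\mathbf y)$, and let $t\ge T$ be the least power of two with $\|\mathbf a(\lambda)\|_{10}\le t$.

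For $u\ge t$, every term of $Z^{2u}_\lambda-Z^u_\lambda$ contains a variable $y_i$ with $i\notin I_u$, and hence with $a_i(\lambda)\le1/u$. By (11) and Lemma 9,

$$|\zeta-Z^t_\lambda(\mathbf y)|\le\sum_{u\ge t}\Big(Cu^{1/8-1/4}\zeta^{3/4}+\frac2u\Big)\le Ct^{-1/8}\zeta^{3/4}. \tag{12}$$

If $t=T$, then $Z^t_\lambda=0$, and (12) gives $\zeta\le CT^{-1/2}$. For large $T$, this contradicts $\zeta\ge c$.

If $t>T$, then (11) and Lemma 9 with $\delta=1$ give $|Z^t_\lambda(\mathbf y)|\le Ct^{1/8}\zeta^{3/4}$. Together with (12), this yields $\zeta\le C\sqrt t$. On the other hand, the minimality of $t$ and Lemma 9(a) give $t/2<\|\mathbf a(\lambda)\|_{10}\le C\zeta$. Hence $t\le C$, which is again false for large $T$.

At least half of the vectors in $E$ are therefore never optimal. By Lemma 8, they represent at least $c2^N/\sqrt N\ge c2^{-T^{20}}2^n/\sqrt n$ partitions. ■

Theorem 5 counts only unique optima, and Theorem 10 also excludes ties. Together they give the following.

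**Corollary 11** *Over all non-zero centered $n\times n$ kernel matrices, the largest fraction of partitions that lie on the path is $1-\Theta(1/\sqrt n)$. The same holds for the fraction of essential partitions.*

## 4. Paths of Fixed Rank via Zonotopes

The matrix of Theorem 5 has rank $n-1$. For fixed rank, only $\mathcal O(n^{r-1})$ candidates exist. We show that the single parameter $\lambda$ can still run through a constant fraction of this number.

### 4.1. The Number of Essential Partitions

Two additional patterns suffice to embed a parametric quadratic program into a regularization path.

**Lemma 12** *Let $\mathbf g\in\mathbb R^m$, and let $\mathbf C\in\mathbb R^{d\times m}$ have rank $d$. There is a centered kernel matrix of size $m+2$ and rank $d+1$ with the following property. If $\mathbf z\in\{-1,+1\}^m$ is the unique maximizer of $\theta\,\mathbf g^{\mathrm T}\mathbf z+\|\mathbf C\mathbf z\|^2$ for some $\theta>0$, then $\pm(1,-1,\mathbf z)$ is essential.*

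**Proof** Fix one value of $\theta$ for each of the finitely many such $\mathbf z$. For small $\delta>0$, put

$$\mathbf u=(1,-1,\mathbf 0)+\delta\big(-\tfrac12\mathbf g^{\mathrm T}\mathbf 1,\,-\tfrac12\mathbf g^{\mathrm T}\mathbf 1,\,\mathbf g\big),\qquad\mathbf B_0=\big[-\tfrac12\mathbf C\mathbf 1,\ -\tfrac12\mathbf C\mathbf 1,\ \mathbf C\big],$$

and $\mathbf B=\mathbf B_0(\mathbf I-\mathbf u\mathbf u^{\mathrm T}/\|\mathbf u\|^2)$. Then $\mathbf u^{\mathrm T}\mathbf 1=0$, $\mathbf B\mathbf 1=\mathbf B\mathbf u=\mathbf 0$, and $\mathbf B=\mathbf B_0+\mathcal O(\delta)$. Hence $\mathbf K=\mathbf u\mathbf u^{\mathrm T}+\delta^2\mathbf B^{\mathrm T}\mathbf B$ is centered and has rank $d+1$. At $\lambda=\theta\delta/2$,

$$\mathbf Q_\lambda=\frac{\mathbf u\mathbf u^{\mathrm T}}{\|\mathbf u\|^2+\lambda}+\delta^2\mathbf B^{\mathrm T}(\delta^2\mathbf B\mathbf B^{\mathrm T}+\lambda\mathbf I)^{-1}\mathbf B=\frac{\mathbf u\mathbf u^{\mathrm T}}{\|\mathbf u\|^2+\lambda}+\frac{2\delta}\theta\mathbf B_0^{\mathrm T}\mathbf B_0+\mathcal O(\delta^2).$$

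If $y_1=y_2$, then $\mathbf y^{\mathrm T}\mathbf Q_\lambda\mathbf y=\mathcal O(\delta)$. If $\mathbf y=(1,-1,\mathbf z)$, then $\mathbf u^{\mathrm T}\mathbf y=2+\delta\mathbf g^{\mathrm T}\mathbf z$ and $\mathbf B_0\mathbf y=\mathbf C\mathbf z$, so

$$\mathbf y^{\mathrm T}\mathbf Q_\lambda\mathbf y=\frac4{\|\mathbf u\|^2+\lambda}+\frac{2\delta}\theta\big(\theta\,\mathbf g^{\mathrm T}\mathbf z+\|\mathbf C\mathbf z\|^2\big)+\mathcal O(\delta^2).$$

The first term is independent of $\mathbf z$ and tends to $2$. A sufficiently small $\delta$ works for all chosen values of $\theta$. ■

**Theorem 13** *For $2\le r\le n-2$, let $p(n,r)$ be the largest number of essential partitions of a centered $n\times n$ kernel matrix of rank $r$. Then*

$$\Big(\frac{n-2}{r-1}\Big)^{r-1}\le p(n,r)\le\sum_{i=0}^{r-1}\binom{n-1}i\le\Big(\frac{e(n-1)}{r-1}\Big)^{r-1}.$$

*In particular, $p(n,r)=\Theta(n^{r-1})$ for fixed $r$.*

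**Proof** If $\pm\mathbf y$ is uniquely optimal for $\lambda$, then (3) gives $y_i(\mathbf Q_\lambda\mathbf y)_i>0$ for all $i$. The range of $\mathbf K$ thus meets the open orthants of $\mathbf y$ and $-\mathbf y$, and Theorem 1 gives the upper bound.

For the lower bound, let $d=r-1$ and write $n-3=N_1+\dots+N_d$ with all $N_j\ge\lfloor(n-3)/d\rfloor\ge1$. Consider sign vectors $\mathbf z$ made of $d$ blocks $(z_{j,1},\dots,z_{j,N_j})$, and put

$$s_j=\sum_{l=1}^{N_j}z_{j,l},\qquad\ell(\mathbf z)=\sum_{j=1}^d\sum_{l=1}^{N_j}2(N_j+1-2l)z_{j,l}.$$

Call $\mathbf z$ *sorted* if, in every block, all entries $+1$ precede all entries $-1$. Suppose that block $j$ has $k_j$ entries $+1$. The coefficients of $\ell$ decrease strictly within the block, so the block contributes at most $4k_j(N_j-k_j)=N_j^2-s_j^2$ to $\ell$, with equality exactly if it is sorted. Hence the maximizers of $\ell(\mathbf z)+\|\mathbf s\|^2$ are exactly the sorted vectors. Their number is

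$$\prod_{j=1}^d(N_j+1)\ge\Big(\frac{n-2}{d}\Big)^d.$$

We break these ties with one parameter. Let $\mathbf v=(n^{-1},\dots,n^{-d})$, so that $\mathbf A=\mathbf I-\mathbf v\mathbf v^{\mathrm T}$ is positive definite. Since $s_j=2k_j-N_j$ and $0\le k_j<n$, distinct sorted vectors have distinct values of $\mathbf v^{\mathrm T}\mathbf s$. Each sorted vector is therefore the unique maximizer of

$$\Phi_t(\mathbf z)=\ell(\mathbf z)+\mathbf s^{\mathrm T}\mathbf A\mathbf s+2t\,\mathbf v^{\mathrm T}\mathbf s=\ell(\mathbf z)+\|\mathbf s\|^2-(\mathbf v^{\mathrm T}\mathbf s-t)^2+t^2$$

when $t$ is its own value of $\mathbf v^{\mathrm T}\mathbf s$.

To obtain the form required by Lemma 12, add a sign variable $z_0$ and define

$$\mathbf C(z_0,\mathbf z)=\mathbf A^{1/2}(\mathbf s-\omega z_0\mathbf A^{-1}\mathbf v),\qquad\mathbf g^{\mathrm T}(z_0,\mathbf z)=\Gamma z_0+\ell(\mathbf z)+2\omega\,\mathbf v^{\mathrm T}\mathbf s.$$

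The map $\mathbf C$ has rank $d$. For $\theta=1+t/\omega$ and $z_0=1$, the objective of Lemma 12 equals $\Phi_t(\mathbf z)+(t/\omega)\ell(\mathbf z)$ plus a constant. First choose $\omega$ so large that, for each of the finitely many values of $t$, we have $\theta>0$ and the unique maximizer is unchanged. Then choose $\Gamma$ so large that $z_0=1$ at every maximizer for these values. Lemma 12 with $m=n-2$ turns each sorted vector into a different essential partition. ■

Consequently, any list of candidate partitions that is built without knowing $\lambda$ needs $\Omega(n^{r-1})$ entries in the worst case. In this sense, the list inspected by Gieseke et al. (2013) has optimal size. This statement does not bound the time needed for a single given $\lambda$.

### 4.2. Algorithmic Framework

Algorithm 1 enumerates one zonotope and then handles all values of $\lambda$ through an upper envelope. Each piece is stored as an interval together with a point of $\mathbb R^r$.

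---

**Algorithm 1** Entire Regularization Path for Fixed Rank

**Input:** An eigendecomposition $\mathbf K=\mathbf V\operatorname{diag}(d_1,\dots,d_r)\mathbf V^{\mathrm T}$ with $\mathbf V\in\mathbb R^{n\times r}$ and all $d_j>0$.

**Output:** Intervals covering $(0,\infty)$, each with an optimal vertex.

1. List the vertices $\mathbf p$ of the zonotope $\mathbf V^{\mathrm T}[-1,1]^n$.
2. For each vertex, form the polynomial $G_{\mathbf p}(\lambda)=\sum_{j=1}^rd_jp_j^2\prod_{k\ne j}(d_k+\lambda)$.
3. Compute the upper envelope of these polynomials on $(0,\infty)$.
4. **return** its pieces with their vertices.

---

**Theorem 14** *For a kernel matrix of fixed rank $r\ge2$ with given eigendecomposition, the path has $\mathcal O(n^{r-1}\log^*n)$ pieces, and Algorithm 1 computes it in $\mathcal O(n^{r-1}\log n\log^*n)$ time. An optimal label vector for any $\lambda$ can then be reported in $\mathcal O(n)$ time.*

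**Proof** For $\mathbf p=\mathbf V^{\mathrm T}\mathbf y$, we have $\mathbf y^{\mathrm T}\mathbf Q_\lambda\mathbf y=\sum_jd_jp_j^2/(d_j+\lambda)$. This function of $\mathbf p$ is convex, so its maximum over the zonotope is attained at a vertex, and every vertex is the image of a sign vector. Multiplication by $\prod_k(d_k+\lambda)>0$ gives $G_{\mathbf p}$, which has degree at most $r-1$. Theorems 1 and 2 now yield the first two bounds.

Given $\lambda$, find its vertex $\mathbf p$ by binary search. For any sign vector $\mathbf y$ with $\mathbf V^{\mathrm T}\mathbf y=\mathbf p$, the vector $\mathbf Q_\lambda\mathbf y=\mathbf V\operatorname{diag}(d_j/(d_j+\lambda))\,\mathbf p$ can be computed from $\mathbf p$ in $\mathcal O(n)$ time. By (3), its $i$th entry has the sign $y_i$ unless row $i$ of $\mathbf V$ vanishes, in which case the label is arbitrary. ■

By Theorem 13, the output can have $\Omega(n^{r-1})$ pieces. The running time is therefore optimal up to the factor $\log n\log^*n$.

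## 5. Conclusions

The regularization parameter alone can steer unsupervised least-squares classification through almost all partitions of a data set. Centering limits this freedom, but in the extreme case it excludes only a $\Theta(1/\sqrt n)$ fraction, the order of the probability that a random walk keeps its sign. For fixed rank $r$, a path can contain $\Theta(n^{r-1})$ essential partitions and can be computed in nearly that time.

Several questions remain open. The constant in Theorem 10 is very small, and we have not determined the best one. For the number of pieces, as opposed to the number of partitions, a factor $\log^*n$ separates our bounds for fixed rank, and we have no matching upper bound for arbitrary rank. Finally, most pieces in our constructions are extremely short. It would be of interest to know whether random perturbations of the patterns lead to polynomially many pieces in every rank, as they do for the Lasso (Li and Singer, 2018).
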